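# A Short Proof of Stability for System Level Synthesis Controllers Built from Taylor Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Conger, Vernon and Mazumdar for fully actuated discrete-time systems started at equilibrium. Fix bounds on the disturbances and on the derivatives of the dynamics, and fix the controller horizon. The theorem says that a system level synthesis controller designed for a Taylor polynomial of sufficiently high order makes the true system input-to-state stable, provided that its weights satisfy a certain inequality. The proof is one induction with two estimates, and it gives an explicit order and a linear gain. It also avoids a gap in the original argument. Examples show that the inequality alone, without the requirement of high order, does not imply stability.

## 1. Introduction

A controller designed for an approximate model must be shown to work on the true system. In system level synthesis (SLS), the controller reconstructs past disturbances from its model and responds to them (Anderson et al., 2019; Ho, 2020). Model error then creates a loop: it enlarges the reconstructed disturbances, which enlarge the state, which enlarges the error.

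Conger, Vernon and Mazumdar (2023), cited below as CVM, study this loop when the model is a Taylor polynomial of order $k$. Their main result, Theorem 2, asserts input-to-state stability (ISS) for $k$ large enough and all controller weights such that

$$
b:=\frac{MW^k}{(k+1)!}+lc(1-\alpha)<1. \tag{1}
$$

Here $M$ bounds the derivatives of the dynamics, $W$ bounds the disturbances, and $l,c,\alpha$ are controller constants defined in Section 2. Their argument unrolls the state recursion, bounds it by a double binomial sum, and reduces that sum to a geometric series.

### 1.1 Contributions

We replace this computation by a single invariant: the reconstructed disturbances never exceed the bound on the true ones by more than a factor $1+k^{-T}$, where $T$ is the horizon. The closed-loop response has degree at most $k^T$, so this excess changes each of its terms by a factor less than 3. The Taylor remainder decays factorially in $k$, so it fits inside the margin $k^{-T}$. Nothing has to be summed over time.

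The proof uses the hypotheses of CVM, with $M$ fixed before $k$ is chosen, and needs only the part $lc(1-\alpha)\le1$ of (1). It also closes a gap. From the third time step on, the original argument applies a remainder bound valid for states of size at most $W$ to states that may be larger. That argument uses $k$ only through (1), and we show by example that (1) alone is insufficient.

**Organization:** Section 2 defines the system and the controller. Section 3 proves the theorem. The remaining sections are not needed for the proof. Section 4 examines the roles of the horizon and the weights, and Section 5 gives counterexamples to three stronger statements.

### 1.2 Related Work

The controller and the closed-loop identity (5) are due to Conger, Li, Mazumdar and Brunton (2022). We rederive the identity to keep the proof self-contained.

Treating model error as a disturbance is standard. CVM do so in their analysis of control cost, and Leeman et al. (2023) do so for the remainder of a linearization. Our induction is a local small-gain argument in the spirit of Ho (2020, Theorem IV.2) and Furieri et al. (2024, Theorem 3). Those two theorems assume global finite gains, which polynomial responses and Taylor remainders generally lack. The step added here is to match the margin to the degree of the response. It rests on the familiar fact that a polynomial of degree $d$ grows by a bounded factor when its domain is dilated by $1+1/d$. Section 4 uses Cauchy's method of majorants.

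## 2. Preliminaries

Throughout, $|\cdot|$ is the maximum norm, on vectors and on lists of vectors. We place the equilibrium at the origin and consider

$$
x_{t+1}=f(x_t)+u_t+w_t,\qquad x_0=0,\qquad f(0)=0,
$$

with state, input and disturbance in $\mathbb R^n$.

**Assumption 1.** *The map $f$ is $C^k$, with $|\partial^\nu f(x)|\le M$ for all $x$ and all multi-indices $\nu$ of order $1,\dots,k$. The disturbances satisfy $|w_t|\le W$, where $W>0$.*

As in CVM, the system is *ISS* if $|x_t|\le\gamma(W)$ for all $t$, with $\gamma$ of class $\mathcal K$. We will bound $|x_t|$ by a constant times the actual disturbance size $\sup_s|w_s|$.

### 2.1 Polynomial SLS Controller

Let $p$ be the Taylor polynomial of $f$ of order $k\ge1$ at the origin. Fix a horizon $T\ge1$ and constant weights $\alpha_j^{(m)}\in[0,1]$ for $m<T$.

The controller is built from polynomials in variables $z_0,z_1,\ldots\in\mathbb R^n$, where $z_m$ stands for the disturbance of age $m$. Start with $X_0=z_0$. For $m=0,\dots,T$, let $G_1^{(m)},\dots,G_{c_m}^{(m)}$ be the monomials of $p(X_m)$, with their vector coefficients, that contain an entry of $z_m$. For $m<T$, put

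$$
X_{m+1}=z_0+\sum_{i=0}^{m}\sum_{j=1}^{c_i}\bigl(1-\alpha_j^{(i)}\bigr)\,G_j^{(i)}(z_1,\dots,z_{i+1}). \tag{2}
$$

Each application of $p$ multiplies the degree by at most $k$, so $\deg G_j^{(m)}\le k^{m+1}$. Setting $z_m=0$ in $X_m$ gives $X_{m-1}$, with $X_{-1}=0$. Hence

$$
p(X_m)=\sum_{i=0}^m\sum_j G_j^{(i)}. \tag{3}
$$

The controller reconstructs disturbances from its model, by $v_{t+1}=x_{t+1}-p(x_t)-u_t$ for $t\ge0$ and $v_t=0$ for $t\le0$. Writing $v_{t:t-m}=(v_t,\dots,v_{t-m})$, it applies

$$
u_t=-\sum_{m=0}^{T-1}\sum_j\alpha_j^{(m)}G_j^{(m)}(v_{t:t-m})-\sum_jG_j^{(T)}(v_{t:t-T}). \tag{4}
$$

The resulting state is

$$
x_t=X_T(v_{t:t-T})=v_t+\sum_{m=0}^{T-1}\sum_j\bigl(1-\alpha_j^{(m)}\bigr)G_j^{(m)}(v_{t-1:t-1-m}). \tag{5}
$$

Indeed, both sides vanish at $t=0$. If (5) holds at time $t$, substituting (3) and (4) into $x_{t+1}=v_{t+1}+p(x_t)+u_t$ gives it at time $t+1$.

The constants in (1) are those of CVM. We write $\alpha$ for the smallest weight and $c=\max_{m<T}c_m$, and $l$ is any number such that

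$$
|G_j^{(m)}(z)|\le l|z|\qquad\text{for } |z|\le W,\ m<T. \tag{6}
$$

Both $l$ and $c$ may depend on $k$, $T$ and the weights.

## 3. Polynomial Approximation of Nonlinear Dynamics

Let $e=f-p$. By Lagrange's form of the remainder, each component $e_i(x)$ equals the sum of $\bigl(\partial^\nu f_i(\theta x)-\partial^\nu f_i(0)\bigr)x^\nu/\nu!$ over all $\nu$ of order $k$, for some $\theta\in(0,1)$. Together with the definition of $v$, this gives

$$
v_{t+1}=w_t+e(x_t),\qquad |e(x)|\le\frac{2M(n|x|)^k}{k!}. \tag{7}
$$

### 3.1 Stability Guarantee

**Theorem 2.** *Fix $n,T,M,W$, put $K=3(T+1)$, and let $k$ be large enough that*

$$
2M\,k^T(nKW)^k\le W\,k!. \tag{8}
$$

*Under Assumption 1, the controller (4) makes the system ISS for all weights with $lc(1-\alpha)\le1$, and in particular for all weights satisfying (1). More precisely,*

$$
|x_t|\le K\sup_s|w_s|\qquad\text{for all }t.
$$

The factorial dominates the left side of (8), so (8) holds for all large $k$. The threshold does not involve $l$, $c$ or the weights. Thus the statement contains Theorem 2 of CVM.

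**Proof.** Let $r=\sup_s|w_s|\le W$ and $\lambda=1+k^{-T}$, so that $\lambda^{k^T}<3$. We show by induction that $|v_t|\le\lambda r$ for all $t$. This is clear for $t\le0$, so suppose that it holds up to time $t$.

The sum in (5) has at most $Tc$ monomials. Each is homogeneous of some degree $d\le k^T$, so (6) gives $|G(v)|=\lambda^d|G(v/\lambda)|\le3lr$. Therefore

$$
|x_t|\le 3r+Tc(1-\alpha)\cdot3lr\le Kr .
$$

By (7), (8) and $r\le W$,

$$
|v_{t+1}|\le r+\frac{2M(nKr)^k}{k!}\le r+k^{-T}r=\lambda r .
$$

This completes the induction, and the bound on $|x_t|$ holds for every $t$. ∎

## 4. Tradeoffs

Theorem 2 restricts the weights and uses an order that depends on the horizon. Either feature can be removed separately, at the cost of a less convenient threshold.

**Proposition 3.** *Suppose that Assumption 1 holds for every $k$ with the same $M$.*

*(a) For $k$ above a threshold depending only on $n,T,M,W$, the system is ISS for all weights in $[0,1]$.*

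*(b) For $k$ above a threshold depending only on $f,M,W$, the system is ISS for every horizon $T$ and all weights with $lc(1-\alpha)\le1$.*

**Proof.** Let $r=\sup_s|w_s|$. It suffices to find $K$, independent of $k$ and $r$, such that $|X_T(z)|\le Kr$ whenever $|z|\le2r$. The induction of Theorem 2 then runs with $\lambda=2$ as soon as $2M(nKW)^k\le Wk!$.

For a scalar polynomial $Q$, let $[Q]_s$ be the value obtained by replacing each coefficient by its absolute value and each variable by $s\ge0$. For a vector polynomial, take the maximum over components. Then $|Q(z)|\le[Q]_s$ for $|z|\le s$. On scalar polynomials, $[\cdot]_s$ is subadditive and submultiplicative.

The coefficient of $x^\nu$ in $p$ has norm at most $M/\nu!$. By (2) and (3), $X_{m+1}-z_0$ is obtained from $p(X_m)$ by renaming variables and multiplying each coefficient by a number in $[0,1-\alpha]$. Hence

$$
[X_{m+1}]_s\le s+(1-\alpha)M\bigl(\exp(n[X_m]_s)-1\bigr). \tag{9}
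$$

(a) Define $g_0(s)=s$ and $g_{m+1}(s)=s+M(\exp(ng_m(s))-1)$. These functions are convex, vanish at zero, and do not depend on $k$ or the weights. By (9), $[X_T]_{2r}\le g_T(2r)\le Kr$ with $K=g_T(2W)/W$.

(b) If $f$ is a polynomial, then $e=0$ for $k\ge\deg f$, and (5)–(7) directly give $|x_t|\le(T+1)r$.

Otherwise, (7) shows that $f$ is the sum of its Taylor series, which must have infinitely many nonzero terms. The $G_j^{(0)}$ are the terms of $p$. As $k\to\infty$, therefore, $c\ge c_0\to\infty$, while any one fixed term bounds $l$ away from zero. So $1-\alpha\le1/(lc)\to0$, uniformly in $T$ and the admissible weights. For large $k$ we thus have $(1-\alpha)M(\exp(4nW)-1)\le2W$. Convexity and (9) then give $[X_m]_{2r}\le4r$ by induction on $m$, and we take $K=4$. ∎

## 5. Examples

In these examples all weights equal 1. Then $x_t=v_t$ by (5), so for any horizon

$$
x_{t+1}=e(x_t)+w_t,\qquad b=\frac{MW^k}{(k+1)!}.
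$$

In each case $M$ bounds $f$ and all its derivatives through order $k+1$.

### 5.1 The Order Must Be Large

Take $n=1$, $f(x)=\cos x-1$, $M=W=2$ and $k=3$. Then $b=2/3$, so (1) holds. The constant disturbance $w_t=2$ gives

$$
x_{t+1}=1+\cos x_t+\tfrac12x_t^2\ge\tfrac12x_t^2 .
$$

Since $x_1=2$ and $x_2=3+\cos2>2$, the state diverges. Thus "$k$ large enough" is a hypothesis in its own right and cannot be read as a restatement of (1).

### 5.2 The Derivative Bound Cannot Grow Freely with the Order

Take $n=1$, $W=1$ and

$$
f(x)=\frac{x}{2(1+x^2)}=\frac12\operatorname{Re}\frac1{x-i}.
$$

Since $|f^{(j)}|\le j!/2$, we may take $M=(k+1)!/2$, which gives $b=1/2$ for every $k$. The remainder is $e(x)=\pm x^q/(2(1+x^2))$, where $q$ is the least odd integer greater than $k$.

Let $k\ge3$, so that $|e(x)|\ge|x|^3/4$ for $|x|\ge1$. Choose $w_0=1$, and afterwards $w_t=\pm1$ with the sign of $e(x_t)$. For $t\ge1$,

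$$
|x_{t+1}|\ge1+\tfrac14|x_t|^3\ge|x_t|+\tfrac15 ,
$$

because the minimum of $1+s^3/4-s$ over $s\ge0$ is $1-4/(3\sqrt3)>1/5$. The state diverges for every $k\ge3$. This is why $M$ is fixed before $k$ is chosen.

### 5.3 The Geometric-Series Bound

The argument in CVM arrives at $|x_t|\le W/(1-b)$. This bound is not part of their theorem, and it can fail for arbitrarily large $k$.

Take $n=2$, $f(y_1,y_2)=(\sin(y_1+y_2),0)$, $M=W=1$ and $k\ge3$. With $w_0=(1,1)$ we have $x_1=(1,1)$. The first component of $e(x_1)$ is a tail of the alternating series for $\sin2$. Its leading term has size $2^q/q!$ with $q\in\{k+1,k+2\}$, and each later term is less than half the preceding one in size. Hence

$$
|e(x_1)|\ge\frac{2^{k+1}}{(k+2)!}>\frac{2}{(k+1)!}=2b .
$$

Choosing $w_1=(\pm1,0)$ with the matching sign gives $|x_2|>1+2b\ge W/(1-b)$.

## 6. Conclusion and Outlook

For a fixed derivative bound, disturbance bound and horizon, the stability theorem of CVM follows from one invariant bound on the reconstructed disturbances. The proof compares a margin that shrinks polynomially in $k$ with a remainder that shrinks factorially. We have not optimized the threshold (8), and it would be useful to know the smallest order that guarantees stability for given $n,T,M,W$.
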